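# THE LARGEST SPEED-UP THAT INERTIA CAN GIVE TO PROJECTION METHODS FOR ZEROS OF MONOTONE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hyperplane projection methods with the line search test of Zhang and Zhou, arbitrary search directions and inertial parameters in $[0,\lambda]$. Take any Lipschitz monotone map on which the associated proximal point algorithm needs more than $N$ steps to bring an error of at most $1$ down to $1/2$. From some starting point with error at most $1$, and with small initial velocity, every such method needs at least order $(1-3\lambda)N+N^{2/3}$ steps to reach $1/4$ if $\lambda\le1/3$, and order $\log N$ steps if $1/3<\lambda<1$. Examples in $\mathbb R^4$ and $\mathbb R^3$ attain these orders from all starting points in the unit ball. The first uses non-spectral directions. The second uses the inertial spectral gradient projection method itself, with generic line search parameters and with the inertia switched on after $O(\log N)$ steps.

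2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* Monotone map, inertial algorithm, spectral gradient method, projection method, lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space. Our subject is the equation
$$F(x)=0,\tag{1.1}$$
where $F:H\to H$ is Lipschitz continuous and *monotone*:
$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y\in H.$$
Throughout, the solution set $S$ is nonempty, and $\operatorname{dist}(x)$ denotes the distance from $x$ to $S$.

In the approach of Solodov and Svaiter [18], a line search finds a hyperplane separating the current point from $S$, and the point is projected onto it. Zhang and Zhou [19] scaled the search direction by the spectral step of Barzilai and Borwein [5], obtaining the spectral gradient projection method (SGPM). Their line search from $u$ accepts a point $z$ when
$$\langle F(z),u-z\rangle\ge\sigma\|u-z\|^2.\tag{1.2}$$

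Inertial terms go back to Polyak [15]. Alvarez and Attouch [2] proved convergence of the inertial proximal method for nondecreasing parameters with $\sup\lambda_k<1/3$, and Alvarez [1] treated a projection version. Minjibir and Salisu [13] added inertia to SGPM and called the result ISGPM. The hypotheses of their convergence theorem also imply $\sup\lambda_k<1/3$. Their experiments, which show large savings, use $\lambda_k=0.4$.

This leads to the question of how much inertia can save on a single equation, even one built to favour it. The complexity results known to us do not answer this. Alves and Marcavillaca [3] proved an $O(k^{-1/2})$ residual bound for inertial proximal-extragradient methods. Gu and Yang [10] found the exact worst case, of the same order, for the proximal point algorithm, and Kim [11] reached $O(1/k)$ using a correction term. These are worst cases over all maps. Comparisons on particular linear maps appear in [6, 12].

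We determine the order of the largest possible saving. Let $J=(I+\sigma^{-1}F)^{-1}$, and call $F$ *$N$-slow* if some $y$ satisfies $\operatorname{dist}(y)\le1$ and $\operatorname{dist}(J^Ny)\ge1/2$. Put
$$\Phi_\lambda(N)=\begin{cases}(1-3\lambda)N+N^{2/3},&0\le\lambda\le1/3,\\ \log N,&1/3<\lambda<1.\end{cases}$$
We prove three results.

(i) Every $N$-slow map has a starting point, within distance $1$ of $S$, from which every projection method with test (1.2), inertia at most $\lambda$ and small initial velocity stays farther than $1/4$ from $S$ up to index $c\,\Phi_\lambda(N)$. The constant $c$ is absolute (Theorem 3.3).

(ii) For $\lambda\le1/3$, this order is attained on a linear map in $\mathbb R^4$, with bounded sufficient descent directions (Theorem 4.2). Thus inertia exactly $1/3$ can replace $N$ steps by order $N^{2/3}$, and the exponent is optimal.

(iii) For $1/3<\lambda<1$, it is attained in $\mathbb R^3$ by ISGPM itself, for generic line search parameters and a nondecreasing sequence $\lambda_k\in\{0,\lambda\}$ (Theorem 4.4).

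The maps in (ii) and (iii) depend on $N$, and the upper bounds hold from every starting point in the unit ball. By (i), all non-inertial methods of this type, including SGPM, need at least order $N$ steps on these maps from some such point.

## 2. Algorithm and mathematical preliminaries

We first collect three lemmas and then describe the methods. We write $A\asymp B$ when $A/B$ lies between two positive constants.

### 2.1. Mathematical preliminaries

The first lemma is classical. Its last estimate is a consequence of Kobayashi's inequality; see Corollary 17 in the arXiv version of [14].

**Lemma 2.1** (See, e.g., [14]). *Let $\sigma=1$ and $x,y,p\in H$.*

(i) *The map $J$ is defined on all of $H$, $\|F(Jx)\|\le\|F(x)\|$, and*
$$\|Jx-Jy\|^2+\|F(Jx)-F(Jy)\|^2\le\|x-y\|^2.$$
*In particular, $\operatorname{dist}(Jx)\le\operatorname{dist}(x)$.*

(ii) *The solution of $X'=-F(X)$, $X(0)=p$, satisfies, for all $t\ge0$ and integers $m\ge0$,*
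$$\|F(X(t))\|\le\|F(p)\|,\qquad\|X(t)-J^mp\|\le\sqrt{(t-m)^2+m}\,\|F(p)\|.$$

**Lemma 2.2.** *Let $\sigma=1$, $x,y\in H$ and $n\ge1$. Then $\|F(J^ny)\|\le\|F(x)\|+\|x-y\|/\sqrt n$.*

*Proof.* Summing the inequality of Lemma 2.1(i) along the two orbits gives $j\in\{1,\dots,n\}$ with $\|F(J^jx)-F(J^jy)\|\le\|x-y\|/\sqrt n$. Now use that $\|F\|$ does not increase along either orbit. □

**Lemma 2.3.** *Let $0\le\ell\le\bar\ell<1$. For small $t>0$, the polynomial $(1+it)Z^2-(1+\ell)Z+\ell$ has roots $\zeta,\eta$ with*
$$\log\zeta=-\frac{it}{1-\ell}+\frac{(3\ell-1)t^2}{2(1-\ell)^3}+O(t^3),\qquad\eta=\ell(1+O(t)).$$
*If $\ell\le1/3$, then $1-|\zeta|\asymp(1-3\ell)t^2+t^4$. Moreover, if*
$$(1+it)w_{k+1}-(1+\ell)w_k+\ell w_{k-1}=e_k,$$
*then the amplitude $W_k=w_k+\frac{\eta}{1-\eta}(w_k-w_{k-1})$ satisfies*
$$W_{k+1}=\zeta W_k+\frac{1+O(t)}{1-\ell}\,e_k.$$
*All constants depend only on $\bar\ell$.*

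*Proof.* The substitution $1/\zeta=1+s$ gives $(1-\ell)s-\ell s^2=it$. The small solution is
$$s=\frac{it}{1-\ell}-\frac{\ell t^2}{(1-\ell)^3}+O(t^3).$$
This yields the expansion of $\log\zeta$, and $\zeta\eta=\ell/(1+it)$ yields that of $\eta$.

Write $s=s_1+is_2$. Then $s_2\asymp t$, $s_1=O(t^2)$ and $(1-\ell)s_1=\ell(s_1^2-s_2^2)$. For $\ell\le1/3$ it follows that
$$(1-\ell)(|\zeta|^{-2}-1)=(1+\ell)s_1^2+(1-3\ell)s_2^2\asymp\ell^2t^4+(1-3\ell)t^2\asymp t^4+(1-3\ell)t^2.$$
Finally, the left side of the recursion equals $(1+it)(1-\eta)(W_{k+1}-\zeta W_k)$. □

### 2.2. Algorithm

Fix $\sigma>0$ and $\lambda\in[0,1)$. Given $x_0,x_1\in H$, for each $k\ge1$ choose $\lambda_k\in[0,\lambda]$ and $z_k\in H$, and set
$$\begin{cases}u_k=x_k+\lambda_k(x_k-x_{k-1}),\\ g_k=F(z_k),\quad\text{subject to }\ \langle g_k,u_k-z_k\rangle\ge\sigma\|u_k-z_k\|^2,\\ x_{k+1}=u_k-\gamma_kg_k,\qquad\gamma_k=\langle g_k,u_k-z_k\rangle/\|g_k\|^2,\end{cases}\tag{2.1}$$
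with $\gamma_k=0$ if $g_k=0$. We call $\{x_k\}$ a *$\lambda$-run* and write $v_k=x_k-x_{k-1}$. The run *starts from $p$* if $x_1=p$ and $\|v_1\|\le\|F(p)\|/\sigma$. When $\lambda_1=0$, the point $x_0$ plays no role and we take $x_0=x_1$. The choices of $\lambda_k$ and $z_k$ may use complete knowledge of $F$.

**ISGPM** [13] has parameters $r>0$ and $\sigma,\beta\in(0,1)$. It takes $z_k=u_k-\tau_kF(u_k)$ with $\tau_k=\beta^{m_k}\theta_k$. Here $m_k\ge0$ is the least integer for which the test in (2.1) holds, $\theta_1=1$, and
$$\theta_k=\frac{\|v_k\|^2}{\langle F(x_k)-F(x_{k-1}),v_k\rangle+r\|v_k\|^2}\qquad(k\ge2).$$
If $v_k=0$, the pair $u_k,u_{k-1}$ replaces $x_k,x_{k-1}$ in this quotient. If $F(u_k)=0$, all later iterates equal $u_k$.

**Remark 2.4.**

(i) ISGPM with $\lambda_k\le\lambda$ produces $\lambda$-runs, and SGPM produces $0$-runs. The proximal point algorithm is also a $0$-run, with $z_k=x_{k+1}=Jx_k$.

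(ii) Replacing $(F,\sigma)$ by $(F/\sigma,1)$ changes neither $J$ nor the set of $\lambda$-runs.

(iii) For $\sigma=1$, the test gives $\|u_k-z_k\|\le\|g_k\|$. Consequently,
$$0\le\gamma_k\le1,\qquad\langle g_k,x_{k+1}-z_k\rangle=0,\qquad\gamma_k\|u_k-z_k\|\le\|x_{k+1}-u_k\|.\tag{2.2}$$

## 3. Lower bound property

The two lemmas of this section bound how fast a run can leave the proximal orbit of its starting point. The theorem follows by starting where that orbit moves slowly.

**Lemma 3.1.** *Let $\sigma=1$, $p\in H$ and $\varepsilon=\|F(p)\|$. Every $\lambda$-run satisfies $\|x_{k+1}-p\|\le\|u_k-p\|+\varepsilon$. If it starts from $p$, then $\|x_n-p\|\le3^n\varepsilon$.*

*Proof.* Put $s=\|x_{k+1}-u_k\|$. By (2.2) and monotonicity,
$$\begin{aligned}\|x_{k+1}-p\|^2&=\|u_k-p\|^2-s^2-2\gamma_k\langle g_k,z_k-p\rangle\\&\le\|u_k-p\|^2-s^2+2\varepsilon(\|u_k-p\|+s)\le(\|u_k-p\|+\varepsilon)^2.\end{aligned}$$
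The second assertion follows by induction from $\|u_k-p\|\le2\|x_k-p\|+\|x_{k-1}-p\|$. □

The next lemma is an estimate of Kobayashi type that remains valid at $\lambda=1/3$. Its proof uses tail sums of the inertial parameters as in Attouch and Cabot [4], and a shifted iterate familiar from the heavy ball method [9].

**Lemma 3.2.** *Let $\sigma=1$, $\lambda\le1/3$ and $\kappa=1-3\lambda$. Put*
$$\psi(n)=\min\{\sqrt{n/\kappa},\,n^{3/4}\},$$
*where $n/0=\infty$. For every $\lambda$-run starting from $p$ and every $n\ge1$, there is an integer $m\in[0,3n/2]$ with*
$$\|x_n-J^mp\|\le900\,\psi(n)\|F(p)\|.$$

*Proof.* Let $\varepsilon=\|F(p)\|$ and $a_k=\sum_{j\ge k}\lambda_k\cdots\lambda_j$. Then
$$a_k=\lambda_k(1+a_{k+1}),\qquad0\le a_k\le\tfrac12,\qquad1-2a_k\ge\kappa.$$
The points $\xi_k=x_k+a_kv_k$ satisfy
$$\xi_{k+1}-\xi_k=(1+a_{k+1})(x_{k+1}-u_k)=-h_kg_k,\qquad h_k=(1+a_{k+1})\gamma_k\le\tfrac32\gamma_k.$$
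Put $t_k=\sum_{j<k}h_j$ and $\xi(t)=\xi_k-(t-t_k)g_k$ on $[t_k,t_{k+1}]$. Let $X$ be as in Lemma 2.1(ii). On this interval, monotonicity between $z_k$ and $X(t)$ gives
$$\frac d{dt}\|\xi-X\|^2\le-2\langle g_k-F(X),\xi-z_k\rangle\le-2\langle g_k,\xi-z_k\rangle+2\varepsilon\|\xi-z_k\|.\tag{3.1}$$

By (2.2), we may replace $z_k$ by $x_{k+1}$ in the last inner product. Hence
$$\begin{aligned}2\int_{t_k}^{t_{k+1}}\langle g_k,\xi-z_k\rangle\,dt&=\|v_{k+1}-a_kv_k\|^2-a_{k+1}^2\|v_{k+1}\|^2\\&=\tfrac{1+2a_k}4\|v_{k+1}-v_k\|^2+\tfrac{1-2a_k}4\|v_{k+1}+v_k\|^2\\&\quad+(\tfrac12-a_{k+1}^2)\|v_{k+1}\|^2-(\tfrac12-a_k^2)\|v_k\|^2.\end{aligned}$$
The last two terms telescope. By the parallelogram law, the sum over $1\le k<n$ is at least $Q_n/8-\varepsilon^2/2$, where
$$Q_n=\|v_n\|^2+\sum_{k=1}^{n-1}\big(\|v_{k+1}-v_k\|^2+\kappa\|v_k\|^2\big).$$

Next, $\|\xi_k-u_k\|=\lambda_ka_{k+1}\|v_k\|\le\|v_k\|/6$. Therefore (2.2) gives
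$$\begin{aligned}\int_{t_k}^{t_{k+1}}\|\xi-z_k\|\,dt&\le h_k\big(\|\xi_k-u_k\|+\|\xi_{k+1}-\xi_k\|+\|u_k-z_k\|\big)\\&\le\tfrac14\|v_k\|+\tfrac{15}4\|x_{k+1}-u_k\|\le2\|v_k\|+4\|v_{k+1}\|.\end{aligned}$$
Write $\Sigma_n=\sum_{k=1}^n\|v_k\|$. Integrating (3.1) and using $\|\xi_1-p\|\le\varepsilon/2$, we obtain
$$\|\xi_n-X(t_n)\|^2+\tfrac18Q_n\le\tfrac34\varepsilon^2+12\varepsilon\Sigma_n.$$
This holds for every index, and $\|x_j-\xi_j\|\le\|v_j\|/2$. Thus
$$E^2:=\max_{1\le j\le n}\big(\|x_j-X(t_j)\|^2+Q_j\big)\le9\varepsilon^2+144\varepsilon\Sigma_n.\tag{3.2}$$

We bound $\Sigma_n$ in two ways. If $\kappa>0$, the Cauchy–Schwarz inequality gives $\Sigma_n\le\sqrt{n/\kappa}\,E$.

For the second bound, let $M=\lceil n^{1/4}\rceil$. Cut $\{2,\dots,n\}$ into blocks of $M$ consecutive indices and a remainder of fewer than $M$ indices. On a block $\{j+1,\dots,j+M\}$, comparing each $v_k$ with the block average gives
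$$\sum_{k=j+1}^{j+M}\|v_k\|\le\|x_{j+M}-x_j\|+M\sum_{k=j+1}^{j+M-1}\|v_{k+1}-v_k\|.$$
Since $X$ is $\varepsilon$-Lipschitz, $\|x_{j+M}-x_j\|\le2E+\frac32M\varepsilon$. Each index outside the blocks contributes at most $E$. Hence
$$\Sigma_n\le ME+\frac{2nE}M+\tfrac32n\varepsilon+M\sqrt n\,E\le6n^{3/4}E+\tfrac32n\varepsilon.$$

Together the two bounds give $\Sigma_n\le6\psi(n)E+\frac32n\varepsilon$. As $\psi(n)\ge\sqrt n$, (3.2) becomes
$$E^2\le225\psi(n)^2\varepsilon^2+864\psi(n)\varepsilon E,$$
so $E\le865\psi(n)\varepsilon$. For $m=\lfloor t_n\rfloor\le3(n-1)/2$, Lemma 2.1(ii) gives $\|X(t_n)-J^mp\|\le\sqrt{2n}\,\varepsilon$. The assertion follows. □

**Theorem 3.3.** *Let $c=10^{-9}$. Let $F$ be monotone and Lipschitz continuous with $S\neq\emptyset$, and let $e(x)$ denote either $\operatorname{dist}(x)$ or $\|F(x)\|$. Suppose that $N\ge1$, $R>0$ and*
$$e(y)\le R,\qquad e(J^Ny)\ge R/2.$$
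*Then there is $p$ with $e(p)\le R$ such that, for every $\lambda\in[0,1)$, every $\lambda$-run starting from $p$ satisfies*
$$e(x_n)>R/4\qquad\text{for }1\le n\le c\,\Phi_\lambda(N).$$

*Proof.* We may assume $\sigma=1$. If the range of $n$ is nonempty, then $N\ge2$. For any $p$, any $\lambda$-run starting from $p$ and any $n$ in this range, there is an integer $m\in[0,N/4]$ with
$$\|x_n-J^mp\|\le\tfrac18\sqrt N\,\|F(p)\|.\tag{3.3}$$
Indeed, if $\lambda\le1/3$, then $n\le2c\kappa N$ or $n\le2cN^{2/3}$. In both cases $\psi(n)\le\sqrt{2cN}$, and Lemma 3.2 gives (3.3). If $\lambda>1/3$, then $8\cdot3^n\le24^n\le\sqrt N$, and Lemma 3.1 gives (3.3) with $m=0$.

*Case 1: $e=\operatorname{dist}$.* Take $p=J^{\lceil N/2\rceil}y$. Lemma 2.2 with $x\in S$ gives $\|F(p)\|\le R\sqrt{2/N}$. Since $m+\lceil N/2\rceil\le N$,
$$\operatorname{dist}(x_n)\ge\operatorname{dist}(J^Ny)-\tfrac{\sqrt2}8R>R/4.$$

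*Case 2: $e=\|F\|$.* Take $p=y$. Lemma 2.2 and (3.3) give
$$\|F(x_n)\|\ge\|F(J^Ny)\|-\frac{\|x_n-J^my\|}{\sqrt{N-m}}\ge\frac R2-\frac{\sqrt2}8R>R/4.\qquad\square$$

## 4. Extremal examples

We now show that the order $\Phi_\lambda(N)$ is attained. Complex spaces carry the real part of the Hermitian inner product.

The first example consists of two rotations. The search directions transfer the error from the first rotation to the second, where the projections remove it. The transfer imitates the resonant exchange between two modes known as Rabi oscillation [16].

**Example 4.1.** Let $0\le\lambda\le1/3$, $\Phi=\Phi_\lambda(N)$, $\varepsilon=N^{-1/2}$ and $\Omega=\sqrt N/\Phi$. On $\mathbb C^2=\mathbb R^4$ define
$$F(x)=i\sigma Dx,\qquad D=\operatorname{diag}(\varepsilon,\Omega).$$
This map is monotone with $S=\{0\}$. It is $N$-slow because $\|J^N(1,0)\|=(1+1/N)^{-N/2}>1/2$.

**Theorem 4.2.** *There are absolute constants $N_0,C,c'>0$ with the following property. For the map of Example 4.1 with $N\ge N_0$, and any $x_0=x_1$, there is a run with $\lambda_k\equiv\lambda$ such that*
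$$\|x_k\|\le C\exp\big(-c'k/\Phi_\lambda(N)\big)\|x_1\|\qquad(k\ge1).$$
*Its directions $d_k=z_k-u_k$ are obtained from $F(u_k)$ by matrices independent of $x_1$, and*
$$\langle F(u_k),d_k\rangle\le-\|F(u_k)\|^2/(4\sigma),\qquad\|d_k\|\le\|F(u_k)\|/\sigma.$$

*Proof.* We may assume $\sigma=1$. With $\kappa=1-3\lambda$ and $s=\kappa N/\Phi$, we have
$$\varepsilon\Omega=\frac1\Phi,\qquad\frac\varepsilon2\le\Omega\le N^{-1/6},\qquad\Phi(\kappa\Omega^2+\Omega^4)=s+(1-s)^3\asymp1.\tag{4.1}$$
Apply Lemma 2.3 with $\ell=\lambda$ and $\bar\ell=1/3$, for $t=\varepsilon/2$ and $t=\Omega/2$. Denote the roots near $1$ by $\zeta_1,\zeta_2$ and their arguments by $\vartheta_1,\vartheta_2=O(\Omega)$. Define
$$b_k=\frac{e^{ik(\vartheta_1-\vartheta_2)}}{4\Phi},\qquad D_k=\begin{pmatrix}\varepsilon&b_k\\ \bar b_k&\Omega\end{pmatrix},$$
$$x_{k+1}=(I+\tfrac i2D_k)^{-1}u_k,\qquad z_k=D^{-1}D_kx_{k+1}.$$

We first check (2.1), assuming $x_1\ne0$. We have $g_k=iDz_k=iD_kx_{k+1}$ and $x_{k+1}=u_k-\frac12g_k$. Since $D$ and $D_k$ are Hermitian, $g_k$ is orthogonal to both $z_k$ and $x_{k+1}$. Hence
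$$\langle g_k,u_k-z_k\rangle=\tfrac12\|g_k\|^2,\qquad\|u_k-z_k\|^2=\tfrac14\|g_k\|^2+\|(D_k^{-1}-D^{-1})g_k\|^2.$$
As $\det D_k=\varepsilon\Omega(1-\varepsilon\Omega/16)$, the matrix $D_k^{-1}-D^{-1}$ has diagonal entries $O(\Omega)$ and off-diagonal entries of modulus $1/4+O(\Omega)$. Its norm is therefore at most $1/2$ for large $N$. So $\|d_k\|^2\le\frac12\|g_k\|^2$, and (2.1) holds. The assertions about $d_k$ follow from these formulas and $\|F(u_k)-g_k\|\le2\Omega\|d_k\|$.

We turn to the rate. Since $\|D_k\|\le3\Omega$,
$$\|v_{k+1}\|\le\tfrac13\|v_k\|+\tfrac32\Omega\|x_{k+1}\|.$$
For $\Omega\le1/6$, induction using $\|x_k\|\le\|x_{k+1}\|+\|v_{k+1}\|$ gives $\|v_k\|\le3\Omega\|x_k\|$.

The coordinates $x_k^1,x_k^2$ satisfy the recursion of Lemma 2.3 with right sides $-\frac i2b_kx_{k+1}^2$ and $-\frac i2\bar b_kx_{k+1}^1$. Let $W_k=(W_k^1,W_k^2)$ be their amplitudes. Both $x_k$ and $x_{k+1}$ equal $W_k+O(\Omega)\|W_k\|$. Thus $U_k^j=e^{-ik\vartheta_j}W_k^j$ satisfies
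$$U_{k+1}=U_k-\frac1\Phi\big(AU_k+O(\Omega)\|U_k\|\big),\qquad A=\begin{pmatrix}m_1&i\nu\\ i\nu&m_2\end{pmatrix},\tag{4.2}$$
where $m_j=\Phi(1-|\zeta_j|)$ and $\nu=1/(8(1-\lambda))$.

By Lemma 2.3 and (4.1), $0\le m_1=O(1)$ and $m_2\asymp1$. So $A$ lies in a fixed compact set of matrices with real positive trace and real positive determinant. The eigenvalues of each such matrix have positive real parts. The Lyapunov equation $A^*P+PA=I$ therefore has a positive definite solution, continuous in $A$. By compactness, $V_k=\langle PU_k,U_k\rangle\asymp\|U_k\|^2$ with absolute constants.

Since $1/\Phi\le\Omega$, (4.2) gives
$$V_{k+1}=V_k-\frac{1+O(\Omega)}\Phi\|U_k\|^2\le\Big(1-\frac{2c'}\Phi\Big)V_k.$$
As $V_k\asymp\|x_k\|^2$, the theorem follows. □

In the second example, inertia above $1/3$ makes a rotation unstable, and the growing oscillation pushes a slow coordinate towards the solution. A related drift caused by instability is studied for gradient descent in [7]. The coupling is built from an augmented Lagrangian [17]. A small resonant term ensures that no starting point avoids the instability.

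**Example 4.3.** Fix $\lambda\in(1/3,1)$, $\delta\in(0,1)$, and ISGPM parameters satisfying
$$r\ne\sigma\beta^m\quad\text{for all integers }m\ge0.\tag{4.3}$$
Let $\tau$ be the largest of the numbers $\beta^m/r$, $m\ge0$, that is smaller than $1/\sigma$. Put
$$\rho=\frac\delta{10},\qquad\mu=\frac{(3\lambda-1)\tau}{4(1-\lambda)^2},\qquad\varepsilon=\frac\sigma{4N}.$$
Write $x=(w,y)\in\mathbb C\times\mathbb R$. Let $\pi$ be the projection onto the disc $|w|\le\rho$, and let $\Lambda(w)=\frac12|w|^2-\frac12|w-\pi(w)|^2$. Then $\Lambda$ is convex, $\nabla\Lambda=\pi$ and $0\le\Lambda(w)\le\rho|w|$. Let $q(x)$ be the projection of $2+y+\Lambda(w)$ onto $[0,4]$. With $y_+=\max\{y,0\}$, set
$$G(x)=\big(q(x)\pi(w)+4(w-\pi(w)),\ 2+y-q(x)+y_+\big),$$
$$f(y)=|y|\,e^{i(\omega/\varepsilon)\log|y|}\quad(y<0),\qquad f(y)=0\quad(y\ge0),$$
where $\omega>0$ is a parameter. Define
$$F(x)=(i\omega w,0)+\varepsilon x+\mu\omega^2\big(G(x)-(\varepsilon^3f(y),0)\big).$$

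**Theorem 4.4.** *There are $\omega,C,N_0>0$, depending only on $\lambda,\delta,r,\sigma,\beta$, such that for $N\ge N_0$ the map of Example 4.3 is monotone, $1$-Lipschitz and $N$-slow, with $S=\{0\}$. Moreover, let $K\ge C\log N$ be an integer, and take*
$$\lambda_k=0\quad(k<K),\qquad\lambda_k=\lambda\quad(k\ge K).$$
*Then, for every $x_1$ with $\|x_1\|\le1$, ISGPM satisfies $\|x_k\|\le\delta$ for all $k\ge K+C\log N$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\lambda,\delta,r,\sigma,\beta$. We first fix $\omega$ small in terms of these quantities and put $M=\lceil\omega^{-3}\rceil$. We then take $N$ so large that $M\varepsilon\le\omega^3$. The constant $C$ may depend on $\omega$. If ISGPM terminates, it stays at a zero of $F$, so only earlier indices need attention. Write $F=(F_1,F_2)$.

*Step 1: the map.* Let $\Delta$ denote the difference of a quantity between two points. Convexity of $\Lambda$ and $q\ge0$ give $\langle\Delta(q\pi),\Delta w\rangle\ge\Delta q\,\Delta\Lambda$. Firm nonexpansiveness of the projection onto $[0,4]$ gives $\Delta q(\Delta y+\Delta\Lambda)\ge(\Delta q)^2$. Since $w-\pi(w)$ and $y_+$ are monotone,
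$$\langle\Delta G,\Delta x\rangle\ge\Delta q\,\Delta\Lambda+(\Delta y)^2-\Delta q\,\Delta y\ge(\Delta q-\Delta y)^2\ge0.$$
The map $G$ is Lipschitz because $q$ and $\pi$ are bounded and Lipschitz. Also, $f$ is $(2\omega/\varepsilon)$-Lipschitz. Hence
$$\tfrac\varepsilon2\|\Delta x\|^2\le\langle\Delta F,\Delta x\rangle\le O(\omega^2)\|\Delta x\|^2,\qquad\|\Delta F\|\le2\omega\|\Delta x\|.\tag{4.4}$$
We have $G(0,y)=0$ for $-2\le y\le0$. Thus $S=\{0\}$ and $\|F(0,-1)\|\le2\varepsilon$. By Lemma 2.1(i), each proximal step along the orbit of $(0,-1)$ has length at most $2\varepsilon/\sigma=1/(2N)$. So $F$ is $N$-slow.

The first component of $G$ is $\Gamma(x)w$, where
$$\Gamma(x)=4-(4-q(x))\min\{1,\rho/|w|\}\in[0,4]$$
is Lipschitz. For $|w|\le2$ and $|y|\le7/4$,
$$q(x)=2+y+\Lambda(w),\qquad F_2(x)=\varepsilon y+\mu\omega^2(y_+-\Lambda(w)).\tag{4.5}$$

*Step 2: the step sizes.* By (4.4), $\theta_k=1/r+O(\omega^2)$ for $k\ge2$. If $z=u-tF(u)$ with $0<t\le\max\{1,1/r\}$, then (4.4) shows that $\langle F(z),F(u)\rangle$ and $\|F(z)\|^2$ both equal $(1+O(\omega^2))\|F(u)\|^2$. The line search test thus reads $\sigma t\le1+O(\omega^2)$. By (4.3),
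$$\tau_k=\tau+O(\omega^2),\qquad\gamma_k=\tau+O(\omega^2)\qquad(k\ge2).\tag{4.6}$$
Also $\tau_1,\gamma_1=O(1)$.

*Step 3: a recursion for the amplitude.* Write $x_k=(w_k,y_k)$, $u_k=(w_k',y_k')$ and $z_k=(w_k'',y_k'')$. Suppose that $x_1,\dots,x_k$ lie in
$$B=\{|w|\le3/2,\ |y|\le3/2\}.$$
Since $\|v_{j+1}\|\le\lambda\|v_j\|+O(\omega)\|u_j\|$, induction shows that $u_k,z_k,x_{k+1}$ all equal $x_k+O(\omega)$.

Put $\chi_k=|w_k|+\varepsilon^3$. Near $B$ we have $F_1=i\omega w+O(\omega^2)(|w|+\varepsilon^3)$. So, for a constant $C_1=O(1)$,
$$|w_{k+1}-w_k|\le\lambda|w_k-w_{k-1}|+C_1\omega\big(\chi_k+|w_k-w_{k-1}|\big).$$
For small $\omega$, induction gives $|w_k-w_{k-1}|\le2C_1\omega\chi_k/(1-\lambda)$ and $\chi_{k+1}=(1+O(\omega))\chi_k$. Hence $w_k',w_k'',w_{k+1}$ all equal $w_k+O(\omega)\chi_k$. For $k\ge2$, (4.6) then gives
$$w_k''-w_{k+1}=\gamma_kF_1(z_k)-\tau_kF_1(u_k)=O(\omega^2)\chi_k.$$
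Substitute this in $w_{k+1}=w_k'-\gamma_kF_1(z_k)$ and write $\ell=\lambda_k$. We obtain
$$(1+i\tau\omega)w_{k+1}-(1+\ell)w_k+\ell w_{k-1}=\tau\mu\omega^2\big(\varepsilon^3f(y_k'')-\Gamma(x_k)w_k\big)+O(\omega^3)\chi_k.$$

Apply Lemma 2.3 with $t=\tau\omega$, separately in the phases $\ell=0$ and $\ell=\lambda$. The amplitude is $W_k=w_k+O(\omega)\chi_k$, and
$$e^{i\vartheta}W_{k+1}=W_k+h\big[(\nu-\Gamma(x_k))W_k+\varepsilon^3f(y_k'')+O(\omega)(|W_k|+\varepsilon^3)\big],\tag{4.7}$$
where
$$\vartheta=\frac{\tau\omega}{1-\ell},\qquad h=\frac{\tau\mu\omega^2}{1-\ell},\qquad\nu=\begin{cases}-\tau/(2\mu),&\ell=0,\\2,&\ell=\lambda.\end{cases}$$
In the first phase $W_k=w_k$. The values of $W_K$ in the two phases differ by $O(\omega)\chi_K$.

*Step 4: confinement.* Lemma 3.1 with $p=0$ gives $\|x_k\|\le1$ for $k\le K$. In this phase (4.7) yields
$$|w_{k+1}|\le\Big(1-\frac{h\tau}{4\mu}\Big)|w_k|+3h\varepsilon^3.$$
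If $C$ is large enough, it follows that
$$w_k=O(\varepsilon^3)\qquad(K-M\le k\le K).\tag{4.8}$$

For $k\ge K$, put $Y_k=y_k+\frac\lambda{1-\lambda}(y_k-y_{k-1})$. While the iterates remain in $B$, we have $Y_k=y_k+O(\omega)$, and (4.5) gives
$$Y_{k+1}-Y_k=-\frac{\gamma_kF_2(z_k)}{1-\lambda}=h\big[\Lambda(W_k)-(Y_k)_++O(\omega)\big].\tag{4.9}$$
Each step changes $|W_k|$ and $Y_k$ by $O(\omega^2)$. We note three consequences.

(a) If $|W_k|\ge3\rho$, then $\Gamma(x_k)\ge8/3-O(\omega)$, so $|W_{k+1}|\le|W_k|$. Thus $|W_k|\le4\rho$ throughout the second phase.

(b) If $Y_k\ge\rho$, then $Y_{k+1}\le Y_k-h\rho/2$, because $\Lambda(W_k)\le4\rho^2\le0.4\rho$.

(c) If $Y_k\le-\rho$, then $F_2(z_k)\le0$, so $Y_{k+1}\ge Y_k$.

By induction the iterates never leave $B$. Once $|Y_k|\le2\rho$, this inequality persists, and $\|x_k\|\le5\rho\le\delta$ from then on. It remains to bound the time needed to reach it. If $y_K\ge-\rho$, then (b) bounds this time independently of $N$. Assume from now on that $s=-y_K\in(\rho,1]$.

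*Step 5: the instability is always excited.* We claim that
$$|W_k|\ge4\varepsilon^3/\rho\quad\text{for some }k\in[K,K+M].\tag{4.10}$$
Suppose not. With (4.8), this gives $w_k=O(\varepsilon^3)$ on the window $|k-K|\le M$.

By (4.5), $F_2=\varepsilon y+O(\varepsilon^6)$ at $u_k$ and $z_k$ whenever their second coordinates are negative. Induction backwards and forwards from $K$ shows that, on the window,
$$y_k=-s+O(M\varepsilon),\qquad y_k''=y_k+O(\varepsilon),$$
$$y_{k+1}-y_k=\lambda_k(y_k-y_{k-1})+\varepsilon s\big(\tau+O(\omega^2)\big).$$
Solving the last recursion gives
$$y_{k+1}-y_k=\varepsilon s\Big(\frac\tau{1-\lambda_k}-e_k+O(\omega^2)\Big),$$
where $e_k=0$ for $k<K$ and $e_k=\tau\lambda^{k-K+2}/(1-\lambda)$ for $k\ge K$.

Define
$$\phi_k=\frac\omega\varepsilon\log|y_k|-\omega\sum_{j<k}e_j.$$
Since $\sum_je_j=O(1)$,
$$\phi_{k+1}-\phi_k=-\vartheta+O(\omega^3),\qquad f(y_k'')=se^{i\phi_k}+O(\omega).$$
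Also $\Gamma(x_k)=2-s+O(\omega)$. The numbers $U_k=\varepsilon^{-3}e^{-i\phi_k}W_k$ are $O(1)$, and (4.7) becomes
$$U_{k+1}=U_k+h\big[(\nu-2+s)U_k+s+O(\omega)\big].$$

In the first phase, $\nu-2+s=-a$ with $a>1$. Since $hM\asymp1/\omega$, the $M$ steps before $K$ give $U_K=s/a+O(\omega)$. The change of amplitude at $K$ preserves this estimate. Hence $|U_K+1|\ge1/2$.

In the second phase, $\nu=2$, so
$$U_{k+1}+1=(1+hs)(U_k+1)+O(h\omega).$$
Consequently $|U_{K+M}+1|\ge\frac12(1+h\rho/2)^M$. For small $\omega$ this exceeds $1+4/\rho$, a contradiction. This proves (4.10).

*Step 6: arrival.* Suppose that $Y_k<-2\rho$ and $4\varepsilon^3/\rho\le|W_k|\le\rho/2$. Then
$$2-\Gamma(x_k)\ge2\rho-\rho^2-O(\omega),\qquad\varepsilon^3|f(y_k'')|\le\tfrac\rho2|W_k|.$$
So (4.7) gives $|W_{k+1}|\ge(1+h\rho)|W_k|$.

Start at the index provided by (4.10). As long as $Y_k<-2\rho$, the modulus $|W_k|$ reaches $\rho/2$ within $O(h^{-1}\log N)$ steps and afterwards stays above $\rho/4$. From then on, (4.9) gives $Y_{k+1}\ge Y_k+h\rho^2/40$. After $O(1/h)$ further steps, $|Y_k|\le2\rho$. Step 4 completes the proof. □

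The values $\beta=0.4$, $\sigma=0.01$ and $r\in\{0.001,0.1\}$ used in [13] satisfy (4.3), so Theorem 4.4 applies to them with $\lambda=0.4$. The experiments there use constant inertia, whereas our proof needs the initial non-inertial phase.

**Corollary 4.5.** *Let $T_\lambda(F)$ be the least $k$ (possibly infinite) such that, from every $p$ with $\operatorname{dist}(p)\le1$, some $\lambda$-run has $\operatorname{dist}(x_j)\le1/4$ at an index $1\le j\le k$. For all sufficiently large $N$,*
$$\min\{T_\lambda(F):F\text{ is Lipschitz, monotone and }N\text{-slow}\}\asymp\Phi_\lambda(N),$$
*where $F$ may act on any Hilbert space. The constants are absolute for $\lambda\le1/3$, and depend only on $\lambda$ and $\sigma$ for $1/3<\lambda<1$.*

*Proof.* Theorem 3.3 gives the lower bound. Theorem 4.2, and Theorem 4.4 with $\delta=1/4$ and $K=\lceil C\log N\rceil$, give the upper bounds. □

## 5. Conclusion

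For projection methods with test (1.2), measured from the worst starting point as in Corollary 4.5, the largest speed-up over $N$ proximal steps has order
$$\min\Big\{\frac1{1-3\lambda},\,N^{1/3}\Big\}\quad(\lambda\le1/3),\qquad\frac N{\log N}\quad(1/3<\lambda<1).$$
For each fixed choice of parameters covered by the convergence theorem of [13], the gain is therefore bounded over all maps. It becomes unbounded exactly at $\lambda=1/3$. Above that value, under (4.3) and with delayed inertia, ISGPM itself can reach a prescribed accuracy exponentially faster than SGPM.

Two questions remain open. We do not know whether the spectral direction can attain the order $N^{2/3}$ at $\lambda=1/3$, or whether ISGPM can attain $\log N$ from all starting points with constant inertia above $1/3$.
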